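\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bmu}{\bar\mu}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Model Predictive Control of Strongly Unstable Reaction-Diffusion Equations: Uniform Prediction Horizons under the Geometric Control Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model Predictive Control (MPC) without terminal conditions needs a sufficiently long prediction horizon to be stabilizing. For the equation $y_t=\Delta y+\mu y$ with localized control, the known estimates of this horizon rest on an overshoot constant which can grow exponentially in $\sqrt\mu$.

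We consider unconstrained linear-quadratic MPC in continuous time, with control weight $\lambda$ and the full state in the cost. Suppose that the control region satisfies the geometric control condition, or that the control is a Neumann boundary value in one dimension. We prove that, for $\mu\ge2$, every horizon exceeding the sampling time by $c\,(\sqrt\lambda+\mu^{-1/2}\log\mu)$ is stabilizing, and that the relative loss in cost decays exponentially on this time scale. For fixed $\lambda$, a single horizon thus serves for all $\mu$, however many modes are unstable. For the boundary control problem with $\lambda\ge1/\mu$ we show that the order is sharp. For arbitrary bounded control operators, the worst horizon over a parameter range is the inverse distance to unstabilizability, up to a logarithm and a shift of the range. Finally, on spectral Galerkin models of the boundary control problem with short sampling times, the usual relaxed Lyapunov inequality can fail for all horizons up to order $\sqrt\mu$.
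\end{abstract}

\section*{Introduction}

Model Predictive Control (MPC) replaces an infinite horizon optimal control problem by a sequence of problems on intervals of length $T$. Each solution is applied for a sampling time $\delta$, after which the interval is shifted; see \cite{GP17}. Without terminal costs or constraints, the prediction horizon $T$ decides both whether the closed loop is stable and how expensive the controller is. The minimal stabilizing horizon is therefore a basic quantity in the analysis of the method.

The standard estimates are based on relaxed dynamic programming \cite{LiR06,Gr09,GPSW10,RA12}. They start from a bound
\begin{equation}\label{eq:gamma}
V_T(y_0)\le\gamma\,\|y_0\|^2\qquad\text{for all }T\text{ and }y_0
\end{equation}
on the optimal value function, and they show that $V_T$ decreases in every step once $T$ is large in terms of $\gamma$. Altm\"uller and Gr\"une \cite{AG12,AG13} used this approach to study how the horizon depends on the reaction coefficient $\mu$ and the control weight $\lambda$ in the equation $y_t=\Delta y+\mu y$. It has since been developed for time-varying parabolic equations, semidefinite costs and reduced order models \cite{AK19,AR26,AKV25}. The resulting horizons grow at least linearly in $\gamma$. For localized controls, however, $\gamma$ can be as large as $e^{c\sqrt\mu}$; see Remark~\ref{rem:gamma}, and \cite{FZ00,XXZ26} for related upper bounds. Exponential sensitivity estimates \cite{BP20,GSS20} give a better dependence on $T$, but their constants also contain the overshoot of a stabilized semigroup.

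Dietze and Grepl \cite{DG21} avoid such a priori constants in their reduced basis MPC scheme by testing the decrease of $V_T$ online. Their algorithm still needs an upper limit for the horizon which is valid on the whole parameter set. They point out that the available bounds are pessimistic, and that the alternative is a parameter study. Their first example is the reaction-diffusion equation with Neumann boundary control and parameter $(\mu,\lambda)$, in a range where at most one mode is unstable. This leaves open how long the horizon really has to be as the instability grows, and whether a test of this kind can find it.

\subsection*{Main Idea and Contributions}

We answer both questions for linear parabolic equations with a symmetric bilinear form, in continuous time and without constraints. To our knowledge, no stabilizing horizon independent of $\mu$ was known for localized or boundary control, even in one dimension. Unless stated otherwise, the cost contains the full $L^2$-norm of the state.

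\begin{enumerate}
\item[(i)] Under the geometric control condition, and for Neumann control in one dimension, MPC is exponentially stabilizing as soon as
\[
T-\delta\ \ge\ c\Big(\sqrt\lambda+\frac{\log\bmu}{\sqrt{\bmu}}\Big),\qquad \bmu=\max(\mu,2),
\]
with $c$ independent of $\mu$, $\lambda$ and $\delta$ (Theorem~\ref{thm:main}). The right-hand side is bounded in $\mu$. The theorem includes a performance estimate. For distributed control with $\lambda\bmu$ bounded below, it also covers costs localized on a second region satisfying the geometric control condition. With the full state in the cost, a reduced model spanned by the unstable and neutral eigenfunctions stabilizes with the same horizon (Corollary~\ref{cor:rb}).
\item[(ii)] For the boundary control problem with $\mu\ge25$ and $\lambda\ge1/\mu$, this order is attained at some parameter in $[\mu,\mu+15\sqrt\mu]$ (Theorem~\ref{thm:sharp}).
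\item[(iii)] For arbitrary bounded control operators we bound the horizon from above and below by the inverse distance to unstabilizability (Theorem~\ref{thm:dist}). In particular, a horizon independent of $\mu$ can exist only if the associated Schr\"odinger equation is exactly controllable.
\item[(iv)] For spectral Galerkin models of the boundary control problem with $\lambda=1$ and small $\delta$, there is a sequence $\mu\to\infty$ along which $V_T$ fails to be a Lyapunov function for all $T\le c\sqrt\mu$ (Theorem~\ref{thm:gap}). For these models, result (i) cannot be reached by any argument that requires $V_T$ to decrease in every step.
\end{enumerate}

The main idea is to replace \eqref{eq:gamma} by a comparison of the value function with itself,
\begin{equation}\label{eq:Gamma}
V_T(y_0)\le\Gamma\,V_{3L}(y_0)\qquad\text{for all }T\text{ and }y_0 .
\end{equation}
Both sides may be exponentially large in $\sqrt\mu$, but we show that $\Gamma$ and $L$ need not grow. We derive \eqref{eq:Gamma} from an observability estimate which bounds the adjoint state only away from the initial time. It then follows that $V_T$ decreases along the closed loop over time windows of length about $3L$. Allowing temporary increases of $V_T$ is an idea found in \cite{PW11}.

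The observability estimate is derived from a resolvent (Hautus) condition. For conservative systems this method is due to Burq and Zworski \cite{BZ04} and Miller \cite{Mi05}. Duyckaerts and Miller \cite{DM12} carried it over to null controllability of parabolic equations, where a logarithm appears as well. The iteration of interpolation inequalities goes back to Lebeau and Robbiano \cite{LR95}. What we add is an estimate whose constant does not deteriorate with the instability, and its use for MPC.

We state the problem in Section~\ref{sec:problem} and the observability estimate in Section~\ref{sec:obs}. Section~\ref{sec:stab} contains the stability analysis, Section~\ref{sec:appl} the main theorem, and Section~\ref{sec:lower} the lower bounds. Three proofs are deferred to the appendix.

\section{General Problem Statement}\label{sec:problem}

\subsection{Preliminaries}

Let $Y\subset H\subset Y'$ be a Gelfand triple of real Hilbert spaces with compact embeddings. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H$, and also for those of the control and observation spaces. Let $a_0$ be a symmetric nonnegative bilinear form with $\|v\|_Y^2=\|v\|^2+a_0(v,v)$. The associated self-adjoint operator $A_0$ has eigenvalues $0\le\nu_1\le\nu_2\le\dots$ and orthonormal eigenfunctions $\phi_j$. For $\mu\in\R$ we set
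\[
a(w,v)=a_0(w,v)-\mu\,(w,v),\qquad A=A_0-\mu .
\]
Every continuous symmetric form satisfying a G\r{a}rding inequality can be written in this way. For an interval $I$ we let $W(I)=L^2(I;Y)\cap H^1(I;Y')$, and $\|\cdot\|_{L^2(I)}$ is the $L^2$-norm in time built on $\|\cdot\|$. The letter $c$ denotes positive constants which may change from line to line.

\subsection{Finite Time Horizon Control Problem}

Let $U$ and $Z$ be Hilbert spaces, $B_0\in\cL(U,Y')$, and $C\in\cL(H,Z)$ with $\|C\|\le1$. We consider the equation $y'+Ay=B_0u$ with running cost $\|Cy\|^2+\lambda\|u\|^2$, where $\lambda>0$. After rescaling the control this becomes
\begin{equation}\label{eq:state}
y'+Ay=Bu,\quad y(0)=y_0\in H,\qquad B=\lambda^{-1/2}B_0,\qquad \ell(y,u)=\|Cy\|^2+\|u\|^2 .
\end{equation}
A pair $(y,u)\in W(I)\times L^2(I;U)$ which solves the differential equation is called a trajectory. For $T\in(0,\infty]$ the optimal value function is
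\[
V_T(y_0)=\inf_u\int_0^T\ell(y,u)\dd t .
\]
It is nondecreasing in $T$. For $T<\infty$ there is a unique minimizer. It is characterized by \eqref{eq:state} together with
\begin{equation}\label{eq:adj}
-p'+Ap=C^*Cy,\qquad p(T)=0,\qquad u=-B^*p,
\end{equation}
see \cite{Li71}. We call $(y,u,p)$ an optimal triple. By maximal regularity, $p\in H^1(0,T;H)\cap L^2(0,T;D(A))$. For every trajectory $(\tilde y,\tilde u)$ we have
\begin{equation}\label{eq:dual}
\frac{\mathrm d}{\mathrm dt}(\tilde y,p)=-(C\tilde y,Cy)-(\tilde u,u),
\end{equation}
and in particular $V_T(y_0)=(y_0,p(0))$. We shall also use that, by symmetry of $a$,
\begin{equation}\label{eq:pyth}
\|\pm w'+Aw\|_{L^2(\R)}^2=\|w'\|_{L^2(\R)}^2+\|Aw\|_{L^2(\R)}^2
\end{equation}
for all compactly supported $w\in H^1(\R;H)\cap L^2(\R;D(A))$.

\subsection{Model Predictive Control Algorithm}

Let $0<\delta\le T$ and $t_n=n\delta$. At time $t_n$ the controller solves the problem with horizon $T$ and initial value $y(t_n)$, and it applies the first part of the optimal control on $[t_n,t_{n+1})$. We denote the cost of the closed loop on $(0,\infty)$ by $J_{T,\delta}(y_0)$. The closed loop is exponentially stable if $\|y(t)\|\le c\,e^{-t/c}\|y_0\|$ for some $c$ and all $t$ and $y_0$.

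\begin{dfntn}
The minimal stabilizing horizon $T^*(\mu,\lambda)$ is the infimum of all $T_0\ge0$ such that the closed loop is exponentially stable whenever $\delta>0$ and $T-\delta\ge T_0$.
\end{dfntn}

\subsection{Model Problems}

\paragraph{Boundary control (P1).} This is the first example of \cite{DG21}, see also \cite{AG13}:
\[
y_t=y_{xx}+\mu y\ \text{ in }(0,1),\qquad y(0,t)=0,\qquad y_x(1,t)=u(t).
\]
Here $H=L^2(0,1)$, $C=I$, $B_0^*v=v(1)$ and $\nu_j=\pi^2(j-\frac12)^2$. We choose the signs of the eigenfunctions so that $\phi_j(1)=\sqrt2$.

\paragraph{Distributed control (P2).} Let $\Omega$ be a bounded smooth domain in any dimension, and let $\Omega_c,D\subset\Omega$ be open and nonempty. We consider
\[
y_t=\Delta y+\mu y+1_{\Omega_c}u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad Cy=y|_D ,
\]
with $H=L^2(\Omega)$ and $U=L^2(\Omega_c)$. We say that an open set $G\subset\Omega$ \emph{observes waves} if there are $T_G,c_G>0$ with
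\begin{equation}\label{eq:wave}
\|v\|\le c_G\,\|\cos(tA_0^{1/2})v\|_{L^2((0,T_G)\times G)}\qquad\text{for all }v\in H .
\end{equation}
By the theorem of Bardos, Lebeau and Rauch \cite{BLR92}, this holds under the geometric control condition: every generalized ray meets $G$ within a fixed time, where $\partial\Omega$ is assumed to have no contact of infinite order with its tangents. In one dimension every nonempty open set observes waves.

\section{Interior Observability Estimates}\label{sec:obs}

Let $O$ be a bounded linear operator from $Y$ into a Hilbert space. In this section we assume that there are $M>0$, $b\ge1$ and $\alpha\ge\sigma\ge1/M$ such that, for all $v\in D(A)$,
\begin{align}
\|v\|&\le M\|(A-s)v\|+\|Ov\|\qquad\text{for all }s\in[-\alpha,\sigma],\label{eq:H1}\\
\|Ov\|&\le b\,(\|v\|+M\|Av\|).\label{eq:H2}
\end{align}
Let $P_-$, $P$ and $P_+$ be the spectral projections of $A$ for $(-\infty,-\alpha)$, $[-\alpha,\sigma]$ and $(\sigma,\infty)$. We begin with an auxiliary result. It shows that the modes in the middle band can be observed at polynomial cost, in a time which is logarithmic in the width of the band.

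\begin{lmm}\label{lem:band}
Assume \eqref{eq:H1} and \eqref{eq:H2} with $M=1$. There is $L_1$ with $1\le L_1\le c\log(2+\alpha)$, where $c$ is an absolute constant, such that
\[
\|v\|\le900\,b\,(1+\alpha)\,\|Oe^{-tA}v\|_{L^2(-L_1,L_1)}\qquad\text{for all }v\in PH .
\]
\end{lmm}

The polynomial factor can be removed at the price of a further logarithmic time.

\begin{prpstn}\label{prop:int}
Assume \eqref{eq:H1} and \eqref{eq:H2}, and let $L\ge c_0M\log(2+M\alpha+b)$ with a suitable absolute constant $c_0$. If $z\in W(\tau_0,\tau_1)$ and $f=z'+Az\in L^2(\tau_0,\tau_1;H)$, then
\[
\|z\|_{L^2(\tau_0+L,\tau_1-L)}\le6\Big(M\|f\|_{L^2(\tau_0,\tau_1)}+\|Oz\|_{L^2(\tau_0,\tau_1)}+\sqrt M\,e^{-\sigma L/4}\,r\Big),
\]
where $r=\|P_+z(\tau_0)\|+\|P_-z(\tau_1)\|$.
\end{prpstn}

Both proofs are given in the appendix.

\section{Stability of the MPC Controller}\label{sec:stab}

We now show that interior estimates for the state and the adjoint determine a stabilizing horizon.

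\begin{dfntn}
Let $L>0$ and $\kappa\ge1$. We say that \eqref{eq:state} has \emph{time scale $L$ with constant $\kappa$} if
\begin{align}
\|y\|_{L^2(L,2L)}^2&\le\kappa^2\int_0^{3L}\ell(y,u)\dd t&&\text{for every trajectory on }(0,3L),\label{eq:I1}\\
\|p\|_{L^2(L,2L)}^2&\le\kappa^2L^2\,V_T(y_0)&&\text{for every optimal triple with }T\ge3L.\label{eq:I2}
\end{align}
\end{dfntn}

We assume this property throughout the section and set $\Gamma=(1+\kappa^2)^2$ and $\theta=1-1/\Gamma$.

\subsection{Comparison of Value Functions}

\begin{lmm}\label{lem:comp}
For $3L\le T<\infty$ and every optimal triple we have
\[
V_T(y_0)\le\Gamma\,V_{3L}(y_0),\qquad \int_{T-3L}^T\ell(y,u)\dd t\le\theta^{\,T/(3L)-2}\,V_T(y_0).
\]
\end{lmm}

\begin{proof}
Let $(\tilde y,\tilde u)$ be optimal for the horizon $3L$ and the same initial value. By \eqref{eq:dual}, for $t\le3L$,
\[
V_T(y_0)=(\tilde y(t),p(t))+\int_0^t\big[(C\tilde y,Cy)+(\tilde u,u)\big]\dd t' .
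\]
We average over $t\in(L,2L)$ and apply the Cauchy--Schwarz inequality, \eqref{eq:I1} and \eqref{eq:I2}. This gives $V_T\le(\kappa^2+1)V_{3L}^{1/2}V_T^{1/2}$, which is the first claim.

Let $F(t)=\int_t^T\ell(y,u)=V_{T-t}(y(t))$. If $t+3L\le T$, the first claim yields
\[
F(t)\le\Gamma V_{3L}(y(t))\le\Gamma\,\big(F(t)-F(t+3L)\big),
\]
that is, $F(t+3L)\le\theta F(t)$. We apply this $\lfloor T/(3L)\rfloor-1$ times and use that $F$ is nonincreasing.
\end{proof}

To allow arbitrarily short sampling times, we need to control the derivative of $V_T$ with respect to $T$.

\begin{lmm}\label{lem:deriv}
Let $\varepsilon(T)=17\kappa^2L^{-1}\theta^{\,T/(3L)-2}$. For $3L\le T_1\le T_2<\infty$ and all $y_0$,
\[
V_{T_2}(y_0)\le\exp\Big(\int_{T_1}^{T_2}\varepsilon(T)\dd T\Big)V_{T_1}(y_0).
\]
\end{lmm}

\begin{proof}
We first bound the terminal state of an optimal triple with horizon $T=3L$. Let $0<h<L$. By \eqref{eq:dual} and time invariance, the quantity
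\[
w_h=(y(t),p(t-h))-(y(t-h),p(t))
\]
does not depend on $t\in[h,T]$. Taking $t=T$ gives $w_h=(y(T),p(T-h))$. Since $p(T-h)=\int_0^he^{-rA}C^*Cy(T-h+r)\dd r$ and $y$ is continuous in $H$, we get $w_h/h\to\|Cy(T)\|^2$ as $h\to0$.

Now let $\chi(t)=\sin(\pi(t-L)/L)$ on $[L,2L]$ and $\chi=0$ elsewhere. Then
\[
\frac L2\,w_h=\int\chi^2w_h\dd t=\int\big(y(t),\ \chi^2(t)\,p(t-h)-(\chi^2p)(t+h)\big)\dd t .
\]
We divide by $h$ and let $h\to0$. Since $p\in H^1(0,T;H)$, we obtain
\[
\frac L2\,\|Cy(T)\|^2=-2\int\big(\chi y,(\chi p)'\big)\dd t .
\]
By \eqref{eq:pyth}, \eqref{eq:adj} and \eqref{eq:I2},
\[
\|(\chi p)'\|_{L^2(\R)}\le\|\chi C^*Cy-\chi'p\|_{L^2(\R)}\le(1+\pi\kappa)V_{3L}(y_0)^{1/2}.
\]
Together with \eqref{eq:I1}, this shows $\|Cy(T)\|^2\le4\kappa(1+\pi\kappa)L^{-1}V_{3L}(y_0)\le17\kappa^2L^{-1}V_{3L}(y_0)$.

For $T\ge3L$ we apply this bound to the part of the optimal triple on $[T-3L,T]$. Lemma~\ref{lem:comp} then gives $\|Cy(T)\|^2\le\varepsilon(T)V_T(y_0)$. Extending the optimal control by zero shows
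\[
0\le V_{T+h}(y_0)-V_T(y_0)\le\int_0^h\|Ce^{-rA}y(T)\|^2\dd r .
\]
The terminal states $y(T)$ stay bounded for $T$ in bounded sets. Hence $T\mapsto V_T(y_0)$ is locally Lipschitz, and $\partial_TV_T\le\|Cy(T)\|^2\le\varepsilon(T)V_T$ almost everywhere. Gronwall's lemma completes the proof.
\end{proof}

\subsection{Stability and Suboptimality}

\begin{prpstn}\label{prop:mpc}
Suppose that \eqref{eq:state} has time scale $L$ with constant $\kappa$. There is $c$, depending only on $\kappa$, such that for all $\delta>0$ and $T\ge\delta+cL$ the closed loop is exponentially stable and
\[
J_{T,\delta}(y_0)\le\big(1+c\,e^{-(T-\delta)/(cL)}\big)V_\infty(y_0)\qquad\text{for all }y_0\in H .
\]
\end{prpstn}

\begin{proof}
Let $T-\delta\ge3L$. Along the closed loop we set $v_n=V_T(y(t_n))$ and $\ell_n=\int_{t_n}^{t_{n+1}}\ell(y,u)\dd t$. The principle of optimality gives $V_{T-\delta}(y(t_{n+1}))=v_n-\ell_n$. With $\eta=\int_{T-\delta}^T\varepsilon$, Lemma~\ref{lem:deriv} therefore yields $v_{n+1}\le e^\eta(v_n-\ell_n)$.

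Let $k=\lceil3L/\delta\rceil$ and $S_n=\ell_n+\dots+\ell_{n+k-1}$. By induction,
\[
v_{n+k}\le e^{k\eta}v_n-S_n .
\]
The closed loop is itself a trajectory and $k\delta\ge3L$. Thus Lemma~\ref{lem:comp} gives $v_n\le\Gamma V_{3L}(y(t_n))\le\Gamma S_n$, and hence
\begin{equation}\label{eq:window}
v_{n+k}\le v_n-\omega S_n,\qquad\omega=1-\Gamma\,(e^{k\eta}-1).
\end{equation}
Since $\varepsilon$ is decreasing and $|\log\theta|\ge1/\Gamma$,
\[
k\eta\le\frac{3L}{\delta}\,\eta+\eta\le3L\,\varepsilon(T-\delta)+\int_{T-\delta}^\infty\varepsilon\le51\kappa^2(1+\Gamma)\,\theta^{\,(T-\delta)/(3L)-2}.
\]
For $T-\delta\ge cL$ we thus have $\omega\ge\frac12$ and $1/\omega\le1+c\,e^{-(T-\delta)/(cL)}$. Summing \eqref{eq:window} over $n=0,k,2k,\dots$ gives $\omega J_{T,\delta}(y_0)\le V_T(y_0)\le V_\infty(y_0)$.

Inequality \eqref{eq:window} also gives $v_{n+k}\le(1-\omega/\Gamma)v_n$ and $\omega\int_{t_n}^\infty\ell\le v_n$. Hence $\int_t^\infty\ell$ is bounded by an exponentially decaying multiple of $\|y_0\|^2$. By \eqref{eq:I1} there is $t'\in(t+L,t+2L)$ with $L\|y(t')\|^2\le\kappa^2\int_t^\infty\ell$. The energy estimate for \eqref{eq:state} on $(t',t+2L)$, and on $(0,2L)$ for small times, now yields exponential stability.
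\end{proof}

\section{Application to Strongly Unstable Problems}\label{sec:appl}

\subsection{A Parameter-Independent Assumption}

\begin{dfntn}
A linear operator $O$ from $Y$ into a Hilbert space has \emph{property} (W) with constant $K\ge1$ if $\|Ov\|\le K\|v\|_Y$ on $Y$ and
\begin{align}
\|v\|&\le K\big(\max(s,1)^{-1/2}\|(A_0-s)v\|+\|Ov\|\big)&&\text{for }s\in\R,\ v\in D(A_0),\label{eq:W1}\\
\|e^{-hA_0}v\|&\le e^{K/h}\,\|Oe^{-tA_0}v\|_{L^2(0,h)}&&\text{for }0<h\le1,\ v\in H.\label{eq:W2}
\end{align}
\end{dfntn}

\begin{lmm}\label{lem:ex}
In {\rm(P1)}, the operator $Ov=v(1)$ has property {\rm(W)}. In {\rm(P2)}, the operator $Ov=v|_G$ has property {\rm(W)} whenever $G$ observes waves.
\end{lmm}

\begin{proof}
It suffices to check \eqref{eq:W1} for $s\ge0$, because $\|A_0v\|\le\|(A_0-s)v\|$ for $s<0$.

In (P1), let $g=(A_0-s)v$. Since $v'(1)=0$,
\[
v(x)=v(1)\cos\big(\sqrt s\,(1-x)\big)-\int_x^1\frac{\sin(\sqrt s\,(x'-x))}{\sqrt s}\,g(x')\dd x' ,
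\]
which gives \eqref{eq:W1}. If $(\nu_j)$ is a positive, increasing, uniformly separated sequence with $|\nu_j-\pi^2j^2|\le cj$, then
\[
\sum_j x_j^2e^{-2\nu_jh}\le e^{c/h}\int_0^h\Big|\sum_jx_je^{-\nu_jt}\Big|^2\dd t
\]
for $0<h\le1$ and all square summable $(x_j)$, see \cite{TT07}. This gives \eqref{eq:W2}.

In (P2), we use that $|\cos t\sqrt\nu-\cos t\sqrt s|\le\min(ts^{-1/2},t^2/2)\,|\nu-s|$ for $\nu,s\ge0$. We may thus replace $\cos(tA_0^{1/2})v$ in \eqref{eq:wave} by $\cos(t\sqrt s)v$, with an error of at most $c\max(s,1)^{-1/2}\|(A_0-s)v\|$. This proves \eqref{eq:W1}. Estimate \eqref{eq:W2} is the bound on the cost of fast observation for the heat equation, which holds for every nonempty open $G\subset\Omega$ \cite{FZ00}.
\end{proof}

\begin{lmm}\label{lem:unif}
Let $O$ have property {\rm(W)}, and let $\bmu=\max(\mu,2)$. There is $c$, depending only on $K$, such that with $L_0=c\,\bmu^{-1/2}\log\bmu$,
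\[
\|z\|_{L^2(\tau_0+L_0,\tau_1-L_0)}\le c\big(\bmu^{-1/2}\|f\|_{L^2(\tau_0,\tau_1)}+\|Oz\|_{L^2(\tau_0,\tau_1)}\big)
\]
for all $\mu\in\R$ and all $z\in W(\tau_0,\tau_1)$ with $f=z'+Az\in L^2(\tau_0,\tau_1;H)$.
\end{lmm}

\begin{proof}
Let $h=\bmu^{-1/2}$ and $\tau_0+h\le\tau\le\tau_1$. The function $\hat z(t)=e^{\mu(\tau-t)}z(t)$ solves $\hat z'+A_0\hat z=e^{\mu(\tau-t)}f$. On $(\tau-h,\tau)$ we split it into a homogeneous solution and a solution with zero initial value. We apply \eqref{eq:W2} to the first part and the energy estimate to the second. Since $e^{\mu(\tau-t)}\le e^{\sqrt{\bmu}}$ on this interval, we get
\begin{equation}\label{eq:crude}
\|z(\tau)\|\le c\,e^{(K+1)\sqrt{\bmu}}\big(\|f\|_{L^2(\tau_0,\tau_1)}+\|Oz\|_{L^2(\tau_0,\tau_1)}\big).
\end{equation}

Set $\alpha=\sigma=\bmu/2$ and $M=K(2/\bmu)^{1/2}$, so that $\sigma\ge1/M$. For $|s|\le\bmu/2$ we have $\max(\mu+s,1)\ge\bmu/2$. Hence \eqref{eq:W1} implies \eqref{eq:H1} for the operator $KO$. Since $\|A_0v\|\le\|Av\|+\bmu\|v\|$, this operator satisfies \eqref{eq:H2} with $b=c\bmu$.

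We may therefore apply Proposition~\ref{prop:int} on $(\tau_0+h,\tau_1)$ with $L=c'\bmu^{-1/2}\log\bmu$, where $c'$ is large in terms of $K$. We choose $c'$ so that also $\sigma L/4\ge(K+2)\sqrt{\bmu}$. By \eqref{eq:crude}, the last term in the proposition is then at most $c\,e^{-\sqrt{\bmu}}(\|f\|_{L^2(\tau_0,\tau_1)}+\|Oz\|_{L^2(\tau_0,\tau_1)})$. The claim follows for any $L_0\ge L+h$.
\end{proof}

\subsection{Uniform Prediction Horizon}

We can now prove the main result. It is stated in terms of
\[
L(\mu,\lambda)=\sqrt\lambda+\frac{\log\bmu}{\sqrt{\bmu}}\ \le\ \sqrt\lambda+1 .
\]

\begin{thrm}\label{thm:main}
Let $B_0^*$ have property {\rm(W)} with constant $K$, let $\mu\in\R$ and $\lambda>0$, and assume one of the following:
\begin{enumerate}
\item[(a)] $C=I$;
\item[(b)] $C$ has property {\rm(W)} with constant $K$, $\|B_0\|_{\cL(U,H)}\le K$, and $\lambda\bmu\ge1/K$.
\end{enumerate}
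There is $c$, depending only on $K$, such that for all $\delta>0$ and $T\ge\delta+cL(\mu,\lambda)$ the closed loop is exponentially stable and
\[
J_{T,\delta}(y_0)\le\Big(1+c\exp\Big(-\frac{T-\delta}{c\,L(\mu,\lambda)}\Big)\Big)V_\infty(y_0)\qquad\text{for all }y_0\in H .
\]
In particular, $T^*(\mu,\lambda)\le cL(\mu,\lambda)$.
\end{thrm}

\begin{proof}
Let $L=L_0+\sqrt\lambda$, which is comparable to $L(\mu,\lambda)$. By Proposition~\ref{prop:mpc} it suffices to verify \eqref{eq:I1} and \eqref{eq:I2} with $\kappa$ depending only on $K$.

For an optimal triple, let $z(t)=p(T-t)$ on $[0,T]$ and $z=0$ on $[-L_0,0]$. Since $p(T)=0$, we have $z\in W(-L_0,T)$. We apply Lemma~\ref{lem:unif} with $O=B_0^*$ and use $B_0^*p=-\sqrt\lambda\,u$ to obtain
\[
\|p\|_{L^2(L_0,T)}\le c\big(\bmu^{-1/2}\|Cy\|_{L^2(0,T)}+\sqrt\lambda\,\|u\|_{L^2(0,T)}\big)\le cL\,V_T(y_0)^{1/2}.
\]
This gives \eqref{eq:I2}. In case (a), \eqref{eq:I1} is trivial. In case (b), we apply Lemma~\ref{lem:unif} to $z=y$ with $O=C$ and get
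\[
\|y\|_{L^2(L,2L)}\le c\big(K(\lambda\bmu)^{-1/2}\|u\|_{L^2(0,3L)}+\|Cy\|_{L^2(0,3L)}\big),
\]
which gives \eqref{eq:I1}.
\end{proof}

Since $K$ may be enlarged, the condition $\lambda\bmu\ge1/K$ is no restriction for fixed $\lambda$. Lemma~\ref{lem:ex} thus yields the following.

\begin{crllr}\label{cor:models}
For {\rm(P1)}, and for {\rm(P2)} if $\Omega_c$ and $D$ observe waves, we have $\sup_{\mu\in\R}T^*(\mu,\lambda)<\infty$ for every $\lambda>0$.
\end{crllr}

\begin{rmrk}
The quantities which are uniform in $\mu$ are the horizon and the relative loss in cost. The optimal cost itself is not, see Remark~\ref{rem:gamma}, and we claim no uniformity for the constants in the exponential decay of $\|y(t)\|$.
\end{rmrk}

\subsection{Reduced Order Controller}

As in \cite{DG21}, the reduced order controller solves the Galerkin projection of the optimal control problem onto a space $Y_N$, starting from the $H$-orthogonal projection of the current state. It applies the resulting control to the full system.

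\begin{crllr}\label{cor:rb}
In case {\rm(a)} of Theorem~\ref{thm:main}, let $Y_N=\operatorname{span}\{\phi_1,\dots,\phi_N\}$. For all $\mu<\nu_{N+1}$, $\lambda>0$, $\delta>0$ and $T\ge\delta+cL(\mu,\lambda)$, the reduced order controller exponentially stabilizes the full system. The constant $c$ is that of Theorem~\ref{thm:main} and does not depend on $N$.
\end{crllr}

\begin{proof}
The space $Y_N$ is invariant under $A_0$. Hence the restriction of $B_0^*$ to $Y_N$ has property (W) with the same constant, and the projection of the state onto $Y_N$ solves the reduced equation exactly. By Theorem~\ref{thm:main} and the proof of Proposition~\ref{prop:mpc}, this projection and $\|u\|_{L^2(t,\infty)}$ decay exponentially. The form $a$ is coercive on the orthogonal complement of $Y_N$, so the energy estimate gives exponential decay of the remaining component.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

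Throughout this section we assume $C=I$.

\subsection{A Test for Instability}

Let $R\ge0$ be the self-adjoint operator with $D(R)=D(A)$ and $\|Rv\|^2=\|Av\|^2+\|B^*v\|^2$. We use the elementary fact that the optimality system reduces to an equation of second order. If $p$ is smooth with values in $D(R^2)$ and
\begin{equation}\label{eq:second}
p''=R^2p,\qquad y=-p'+Ap,\qquad u=-B^*p,
\end{equation}
then $(y,v)'+(y,Av)=-(Rp,Rv)+(Ap,Av)=(u,B^*v)$ for all $v\in D(A)$. So $(y,u)$ solves the state equation, and the triple is optimal if $p(T)=0$. The following lemma is proved in the appendix.

\begin{lmm}\label{lem:unst}
Let $T_1>0$, and assume one of the following:
\begin{enumerate}
\item[(a)] $T_1\big(\|Av\|^2+\|B^*v\|^2\big)<-a(v,v)$ for some $v\in D(A)$;
\item[(b)] $\int_0^{T_1}\|B^*e^{tA}v\|^2\dd t<-a(e^{T_1A}v,e^{T_1A}v)$ for some finite linear combination $v$ of eigenfunctions.
\end{enumerate}
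Then for all $0<\delta\le T\le T_1$ there are $y_0\ne0$ and $\rho>1$ such that the closed loop satisfies $y(t_n)=\rho^ny_0$ for all $n$.
\end{lmm}

\subsection{Minimal Stabilizing Horizon}

We first show that both terms in $L(\mu,\lambda)$ are necessary.

\begin{thrm}\label{thm:sharp}
Consider {\rm(P1)}, and let $\mu\ge25$ and $\lambda\ge1/\mu$. There is $\mu'\in[\mu,\mu+15\sqrt\mu]$ such that the closed loop with parameter $(\mu',\lambda)$ is unstable for all $0<\delta\le T\le L(\mu,\lambda)/16$. Consequently, with an absolute constant $c$,
\[
\frac1{16}\Big(\sqrt\lambda+\frac{\log\mu}{\sqrt\mu}\Big)\ \le\sup_{\mu\le\mu'\le\mu+15\sqrt\mu}T^*(\mu',\lambda)\ \le\ c\,\Big(\sqrt\lambda+\frac{\log\mu}{\sqrt\mu}\Big).
\]
\end{thrm}

\begin{proof}
Let $k$ be the smallest index with $\nu_k\ge\mu$. Then $\sqrt\mu\le\pi k\le2\sqrt\mu$ and $\nu_k\le\mu+2\pi\sqrt\mu+\pi^2$. Both choices of $\mu'$ below therefore lie in the stated interval. Recall that $B^*\phi_j=\sqrt{2/\lambda}$.

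For $\mu'=\nu_k+\lambda^{-1/2}$, Lemma~\ref{lem:unst}(a) with $v=\phi_k$ gives instability for all $T<\sqrt\lambda/3$.

Next, let $\mu'=\nu_k+\pi^2k$ and $a_j=\mu'-\nu_j$, so that $a_1>\dots>a_k=\pi^2k$. As in the moment method \cite{FR71}, we use a Blaschke product. Define $v=\sum_{j\le k}v_j\phi_j$ by the partial fraction expansion
\[
\sqrt{2/\lambda}\,\sum_{j\le k}\frac{v_j}{s+a_j}=\frac1{s+a_k}\prod_{j<k}\frac{s-a_j}{s+a_j}.
\]
The left-hand side is the Laplace transform of $B^*e^{tA}v$. The product has modulus one on the imaginary axis, so Plancherel's theorem gives $\int_0^\infty|B^*e^{tA}v|^2\dd t=1/(2a_k)$. Since $a_{k-i}-a_k\le2\pi^2ki=2ia_k$, the residue at $s=-a_k$ satisfies
\[
\sqrt{2/\lambda}\,|v_k|=\prod_{i=1}^{k-1}\Big(1+\frac{2a_k}{a_{k-i}-a_k}\Big)\ge\prod_{i=1}^{k-1}\Big(1+\frac1i\Big)=k .
\]
Thus $-a(e^{TA}v,e^{TA}v)\ge\frac12a_k\lambda k^2e^{-2a_kT}$, and Lemma~\ref{lem:unst}(b) applies if $e^{a_kT}<a_kk\sqrt\lambda$. We have $a_kk\sqrt\lambda\ge\sqrt\mu$ and $a_k\le2\pi\sqrt\mu$. The closed loop is therefore unstable for all $T<\log\mu/(4\pi\sqrt\mu)$.

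Since $3+4\pi<16$, one of the two thresholds exceeds $L(\mu,\lambda)/16$. The upper bound follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Distance to Unstabilizability}

We now drop property (W) and consider an arbitrary $B\in\cL(U,H)$, with $\lambda$ fixed. Following the formula of Eising \cite{Ei84} for the distance to uncontrollability, we measure the distance to unstabilizability by
\[
d(\mu)=\inf\big\{\big(\|(A_0-s)v\|^2+\|B^*v\|^2\big)^{1/2}\ :\ s\le\mu,\ v\in D(A_0),\ \|v\|=1\big\}.
\]

\begin{thrm}\label{thm:dist}
Let $C=I$, $B\in\cL(U,H)$, $\mu\ge0$ and $d=d(\mu)$.
\begin{enumerate}
\item[(a)] If $d>0$, then with an absolute constant $c$,
\[
\sup_{\mu'\le\mu}T^*(\mu',\lambda)\le\frac cd\,\log\Big(2+\frac{\mu+\|B\|}{d}\Big).
\]
\item[(b)] For every $d_1>d$ there is $\mu'\le\mu+2d_1$ for which the closed loop is unstable whenever $0<\delta\le T<1/(9d_1)$.
\end{enumerate}
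\end{thrm}

\begin{proof}
(a) Let $A=A_0-\mu'$ and $M=2/d$. For $s\le d/2$, the definition of $d$ and the triangle inequality give $\frac d2\|v\|\le\|(A-s)v\|+\|B^*v\|$. So \eqref{eq:H1} and \eqref{eq:H2} hold with $O=MB^*$, $\sigma=1/M$, $\alpha=\max(\mu,\sigma)$ and $b=\max(1,M\|B\|)$. Moreover, $P_-=0$.

We apply Proposition~\ref{prop:int} to $z(t)=p(T-t)$, extended by zero to $(-L,T)$. Then $r=0$, and we obtain $\|p\|_{L^2(L,T)}\le12M\,V_T(y_0)^{1/2}$. The system thus has time scale $L=cM\log(2+M\alpha+b)$ with constant $\kappa=1$, and Proposition~\ref{prop:mpc} applies.

(b) Choose $s\le\mu$ and a unit vector $v$ with $\|(A_0-s)v\|^2+\|B^*v\|^2\le d_1^2$, and let $\mu'=s+2d_1$. Then $-a(v,v)\ge d_1$ and $\|Av\|^2+\|B^*v\|^2\le9d_1^2$. The claim follows from Lemma~\ref{lem:unst}(a).
\end{proof}

For bounded $B$, the condition $\inf_\mu d(\mu)>0$ is equivalent to exact controllability, in some finite time, of the Schr\"odinger equation $i\psi'=A_0\psi+Bu$; see \cite{Mi05}. Combining this with Corollary~\ref{cor:models} and Theorem~\ref{thm:dist}, we obtain the following.

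\begin{crllr}
Consider {\rm(P2)} with $D=\Omega$ and fixed $\lambda>0$. Each of the following statements implies the next.
\begin{enumerate}
\item[(1)] The set $\Omega_c$ observes waves.
\item[(2)] $T^*(\mu,\lambda)$ is bounded for $\mu\in\R$.
\item[(3)] The Schr\"odinger equation is exactly controllable from $\Omega_c$.
\item[(4)] $T^*(\mu,\lambda)=O(\log\mu)$ as $\mu\to\infty$.
\end{enumerate}
\end{crllr}

\begin{rmrk}
Without a geometric condition the horizon can really be exponentially large. Let $\Omega$ be a disc and $\overline{\Omega_c}\subset\Omega$. The whispering gallery eigenfunctions satisfy $\|\phi_j\|_{L^2(\Omega_c)}\le e^{-c\sqrt{\nu_j}}$, see e.g.\ \cite{LL21}. The argument for Theorem~\ref{thm:dist}(b) then gives $T^*(\mu,\lambda)\ge e^{c\sqrt\mu}$ along a sequence $\mu\to\infty$.
\end{rmrk}

\subsection{Suboptimality Degree}

The a priori estimates discussed in the introduction and the online test of \cite{DG21} aim at the relaxed Lyapunov inequality
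\begin{equation}\label{eq:rdp}
V_T(y(\delta))\le V_T(y_0)-\omega\int_0^\delta\ell(y,u)\dd t,\qquad\omega>0,
\end{equation}
or at its discrete time version. We show that for small $\delta$ it can require much longer horizons than stability does.

\begin{thrm}\label{thm:gap}
Consider {\rm(P1)} with $\lambda=1$ and $\mu=\nu_k+10$, where $k$ exceeds an absolute constant. Replace the equation by its Galerkin projection onto $\operatorname{span}\{\phi_1,\dots,\phi_N\}$ for any $N\ge k$. For every $0<T\le\sqrt\mu/130$ and every sufficiently small $\delta$ there is $y_0$ with $V_T(y(\delta))>V_T(y_0)$, so that \eqref{eq:rdp} fails. The minimal stabilizing horizon of the same model is bounded by an absolute constant.
\end{thrm}

\begin{proof}
The last statement was shown in the proof of Corollary~\ref{cor:rb}. If $e^{-10T}>1/10$, then Lemma~\ref{lem:unst}(b) applies with $v=\phi_k$, and $V_T(y(\delta))=\rho^2V_T(y_0)>V_T(y_0)$. We may thus assume $e^{-10T}\le1/10$.

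\emph{Step 1: the infinite horizon gain.} We have $A=-\operatorname{diag}(a_j)$ with $a_j=\mu-\nu_j$, and $B$ is the vector with all entries $\sqrt2$. For large $k$ we have $a_k=10$ and $|a_j|\ge22$ for $j\ne k$. The matrix $S=R+A$ is positive semidefinite, because $R\ge|A|$. From $R^2=A^2+BB^*$ we get
\begin{equation}\label{eq:S}
RS+SR=S^2+BB^*,\qquad AS+BB^*=SR .
\end{equation}
By the first identity, $\ker S$ is contained in $\ker B^*$ and invariant under $R$, hence also under $A=S-R$. No eigenvector of $A$ lies in $\ker B^*$, so $S$ is invertible. With $\Pi=S^{-1}$ and $G=\Pi B$, the identities \eqref{eq:S} become
\begin{equation}\label{eq:Pi}
\Pi R+R\Pi=I+GG^*,\qquad A+BG^*=SR\Pi .
\end{equation}
Let $r_i$ be the eigenvalues of $R$, ordered so that $r_i\ge|a_i|$. The second identity in \eqref{eq:Pi} gives
\[
1+\sum_j\frac{\sqrt2\,G_j}{s-a_j}=\frac{\det(s+A+BG^*)}{\det(s+A)}=\prod_i\frac{s+r_i}{s-a_i}.
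\]
Taking residues for $j\in\{1,2\}$, we find $\sqrt2\,|G_j|\ge2a_j\prod_{i\ne j}(a_j+|a_i|)/|a_j-a_i|$. All factors are at least $1$, and those with $\nu_i\le\mu/2$ are at least $2$. For large $k$ it follows that $|G_1|,|G_2|\ge2^{k/2}$. The vector
\[
x=\phi_1/G_1-\phi_2/G_2
\]
therefore satisfies $\|x\|\le2^{1-k/2}$, and $p_0=\Pi x$ satisfies $B^*p_0=G^*x=0$.

\emph{Step 2: $p_0$ has a slow component.} Let $r$ be the smallest eigenvalue of $R$ and $\varphi$ a corresponding unit eigenvector. Then $10\le r\le\|R\phi_k\|<11$. All positive eigenvalues of $A$ are at least $22$, so $(A\varphi,\varphi)\le\|A\varphi\|^2/22\le r/2$. Thus $(\Pi\varphi,\varphi)\ge(S\varphi,\varphi)^{-1}\ge2/(3r)$, and the first identity in \eqref{eq:Pi} gives $|G^*\varphi|^2\ge1/3$. The transpose of the second identity gives $(r-A)\Pi\varphi=G\,G^*\varphi$. Hence
\[
|(p_0,\varphi)|=|(x,\Pi\varphi)|=|G^*\varphi|\,\Big|\frac1{r+a_1}-\frac1{r+a_2}\Big|\ge\mu^{-2}.
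\]
Consequently $\xi:=\|Re^{-TR}p_0\|\ge e^{-11T}\mu^{-2}$. Since $T\le\sqrt\mu/130\le k/40$ and $11/40<\frac12\log2$, we have $\|x\|\le\xi$ for large $k$.

\emph{Step 3: the finite horizon solution.} Let $p(t)=e^{-tR}p_0-e^{-(2T-t)R}p_0$. By \eqref{eq:second} this defines an optimal triple, with
\[
y(T)=2Re^{-TR}p_0,\qquad y_0=x+(R-A)e^{-2TR}p_0,\qquad u(0)=B^*e^{-2TR}p_0 .
\]
We have $\|Re^{-2TR}p_0\|\le e^{-10T}\xi\le\xi/10$. Hence $\|y_0\|\le\frac65\xi$ and $|u(0)|\le\frac1{10}\xi$, whereas $\|y(T)\|=2\xi$. In finite dimensions $V_T(y_0)$ is smooth in $(T,y_0)$ and $\partial_TV_T(y_0)=\|y(T)\|^2$. Differentiating $V_{T-\delta}(y(\delta))=V_T(y_0)-\int_0^\delta\ell$ at $\delta=0$ therefore yields
\[
\frac{\mathrm d}{\mathrm d\delta}V_T(y(\delta))\Big|_{\delta=0}=\|y(T)\|^2-\|y_0\|^2-|u(0)|^2>0 .\qedhere
\]
\end{proof}

\begin{rmrk}\label{rem:gamma}
By \eqref{eq:S}, we have $I-A\Pi-\Pi A=GG^*$, and by \eqref{eq:Pi}, $\Pi$ is the stabilizing solution of this algebraic Riccati equation. Hence $V_\infty(\phi_1)=(G_1^2-1)/(2a_1)\ge e^{c\sqrt\mu}$ for the Galerkin model. The optimal cost of (P1) itself is at least as large. The best constant in \eqref{eq:gamma} is therefore exponentially large along this sequence of parameters, while \eqref{eq:Gamma} holds with bounded $\Gamma$ and $L$.
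\end{rmrk}

\section{Conclusion}

For unconstrained linear parabolic problems with a symmetric bilinear form, we have bounded the stabilizing horizon of MPC by resolvent constants instead of the overshoot. Under the geometric control condition, one horizon stabilizes the reaction-diffusion equation for every reaction coefficient, with a uniformly small relative loss in cost. For the boundary control example of \cite{AG13,DG21} with $\lambda\ge1/\mu$, the worst horizon near a large parameter $\mu$ has the exact order $\sqrt\lambda+\mu^{-1/2}\log\mu$.

The proof also suggests a change to online stability tests. The value function need not decrease in every step, but by \eqref{eq:window} it does so over windows of fixed length. Our analysis does not cover time discretization, control constraints, nonsymmetric forms, or reduced spaces other than spectral ones. We also do not know whether, for the Laplacian, exact controllability of the Schr\"odinger equation already implies a bounded horizon.

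\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:band}}

\begin{proof}
We complexify all spaces, which preserves \eqref{eq:H1} and \eqref{eq:H2}. On $PH$ we have $\|O\|\le\beta:=b(1+\alpha)$. On this space \eqref{eq:H1} holds for all real $s$, since $\|(A-s)v\|$ does not increase when $s$ is moved to the nearest point of $[-\alpha,\sigma]$. Let
\[
z(\zeta)=e^{-\zeta A}v,\qquad g(\zeta)=Oz(\zeta),\qquad n(t)=\|z(t)\|=\|z(t+i\xi)\|\quad(t,\xi\in\R).
\]

\emph{Step 1: imaginary times.} This is the argument of \cite{BZ04,Mi05}. Fix $t$, let $\chi(\xi)=\cos(\xi/2)$ for $|\xi|\le\pi$ and $\chi=0$ elsewhere, and set $w(\xi)=\chi(\xi)z(t+i\xi)$. Then $iw'-Aw=i\chi'z$. We apply \eqref{eq:H1} to the Fourier transform of $w$. By Plancherel's theorem,
\[
\|\chi\|_{L^2(\R)}\,n(t)\le\|\chi'\|_{L^2(\R)}\,n(t)+\|\chi\,g(t+i\,\cdot)\|_{L^2(\R)} .
\]
Since $\|\chi'\|_{L^2(\R)}=\frac12\|\chi\|_{L^2(\R)}$, it follows that
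\begin{equation}\label{eq:imag}
n(t)\le2\max_{|\xi|\le\pi}\|g(t+i\xi)\| .
\end{equation}

\emph{Step 2: propagation of smallness.} Let $F$ be an entire function with values in a Hilbert space. Suppose that $\|F\|\le m$ on $\{|\zeta|\le16\}$, and let $\epsilon=\|F\|_{L^2(-1,1)}$. We claim that
\begin{equation}\label{eq:small}
\max_{|\zeta|\le1}\|F(\zeta)\|\le9\,(m\epsilon)^{1/2}.
\end{equation}
On the unit disc, the Taylor polynomial $F_l$ of degree less than $l$ satisfies $\|F-F_l\|\le2m\,16^{-l}$. By Laplace's integral, the Legendre polynomial of degree $j$ is bounded by $(1+\sqrt2)^j$ on the unit disc. Moreover $\sum_{j<l}(j+\frac12)(1+\sqrt2)^{2j}\le16^l$. Expanding $F_l$ in Legendre polynomials thus gives $\|F_l(\zeta)\|\le4^l\|F_l\|_{L^2(-1,1)}$ for $|\zeta|\le1$. Hence $\|F(\zeta)\|\le4^l\epsilon+5m\,4^{-l}$ for every integer $l\ge0$. If $\epsilon=0$, we let $l\to\infty$. Otherwise we choose the smallest $l\ge0$ with $4^l\ge(m/\epsilon)^{1/2}$. Since $\epsilon\le\sqrt2\,m$, we have $4^l\le4(m/\epsilon)^{1/2}$, and \eqref{eq:small} follows.

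\emph{Step 3: iteration.} Let $k$ be the smallest positive integer with $2^k-1\ge16\pi k\alpha$. Then $L_1:=16\pi k\le c\log(2+\alpha)$. Set $E=\|g\|_{L^2(-L_1,L_1)}$ and $n_j=\max_{|t|\le16\pi j}n(t)$. We combine \eqref{eq:imag} with \eqref{eq:small} for $F(\zeta)=g(t+\pi\zeta)$ and obtain
\[
n_j^2\le324\,\beta E\,n_{j+1},\qquad0\le j<k .
\]
If $E=0$, this gives $v=0$. Otherwise the numbers $x_j=n_j/(324\beta E)$ satisfy $x_j^2\le x_{j+1}$. Since $\|AP\|\le\alpha$,
\[
x_0^{2^k}\le x_k\le e^{16\pi k\alpha}x_0 .
\]
By the choice of $k$ we conclude that $x_0\le e$. Hence $\|v\|=n_0\le900\,\beta E$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:int}}

\begin{proof}
By rescaling time we may assume $M=1$. We write $I_h=(\tau_0+h,\tau_1-h)$, assume that $I_L$ is nonempty, and set
\[
\cE=\|f\|_{L^2(I_0)}+\|Oz\|_{L^2(I_0)}+e^{-\sigma L/4}r .
\]
If $c_0$ is large enough, then $L\ge4L_1\ge4$, with $L_1$ from Lemma~\ref{lem:band}.

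\emph{Step 1: modes outside the band.} Let $z_\nu$ and $f_\nu$ be the coefficients of $z$ and $f$ along an eigenfunction of $A$ with eigenvalue $\nu>\sigma$. The variation of constants formula and Young's inequality give
\[
\|\nu z_\nu\|_{L^2(I_{L/2})}\le\|f_\nu\|_{L^2(I_0)}+\sqrt{\nu/2}\;e^{-\nu L/2}|z_\nu(\tau_0)|\le\|f_\nu\|_{L^2(I_0)}+e^{-\sigma L/4}|z_\nu(\tau_0)| .
\]
For $\nu<-\alpha$ we integrate backward in time and get the same bound with $z_\nu(\tau_1)$. All these eigenvalues have modulus at least $1$. With \eqref{eq:H2} we obtain
\begin{equation}\label{eq:out}
\|(I-P)z\|_{L^2(I_{L/2})}\le\|A(I-P)z\|_{L^2(I_{L/2})}\le\cE,\qquad\|OPz\|_{L^2(I_{L/2})}\le3b\,\cE .
\end{equation}

\emph{Step 2: modes in the band.} Let $t\in I_{3L/4}$ and $J_t=(t-L_1,t+L_1)\subset I_{L/2}$. Let $w$ solve $w'+Aw=Pf$ on $J_t$ with values in $PH$. We fix $w$ by requiring that its modes with $\nu\ge0$ vanish at the left endpoint and its modes with $\nu<0$ at the right endpoint. Then $\max_{J_t}\|w\|\le\sqrt{2L_1}\,\|f\|_{L^2(J_t)}$. The difference $Pz-w$ solves the homogeneous equation. With $\beta=b(1+\alpha)$, Lemma~\ref{lem:band} therefore gives
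\[
\|Pz(t)\|\le\sqrt{2L_1}\,\|f\|_{L^2(J_t)}+900\beta\big(\|OPz\|_{L^2(J_t)}+2\beta L_1\|f\|_{L^2(J_t)}\big).
\]
We square, integrate over $t$ and use \eqref{eq:out}. This yields
\begin{equation}\label{eq:poly}
\|z\|_{L^2(I_{3L/4})}\le\Lambda\,\cE,\qquad\Lambda=c\,\beta^2L_1^{3/2}\ge2 .
\end{equation}
Since $\log\Lambda\le c\log(2+\alpha+b)$, we can choose $c_0$ so large that $e^{L/8}\ge\Lambda$.

\emph{Step 3: removal of $\Lambda$.} Define the weight
\[
\psi(t)=\max\big(e^{-\operatorname{dist}(t,I_L)/2}-e^{-L/8},\,0\big).
\]
It vanishes outside $I_{3L/4}$ and satisfies $\psi\le1$, $|\psi'|\le\frac12(\psi+e^{-L/8})$, and $\psi\ge\frac12$ on $I_L$. We have $(\psi z)'+A\psi z=\psi f+\psi'z\in L^2(\R;H)$, so \eqref{eq:pyth} applies to $\psi z$ by maximal regularity. We use \eqref{eq:H1} with $s=0$, then \eqref{eq:pyth} and \eqref{eq:poly}, and find
\[
\|\psi z\|_{L^2(\R)}\le\|\psi f+\psi'z\|_{L^2(\R)}+\|\psi Oz\|_{L^2(\R)}\le\cE+\tfrac12\|\psi z\|_{L^2(\R)}+\tfrac12e^{-L/8}\Lambda\,\cE .
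\]
Hence $\|\psi z\|_{L^2(\R)}\le3\cE$ and $\|z\|_{L^2(I_L)}\le6\cE$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:unst}}

\begin{proof}
The operator $R$ has compact resolvent. By the Heinz inequality, $D(R^{1/2})=D(|A|^{1/2})=Y$ and $\|R^{1/2}w\|^2\ge\||A|^{1/2}w\|^2\ge-a(w,w)$ for $w\in Y$.

\emph{Step 1: a common form of the hypotheses.} Let $q(t)=v$ in case (a) and $q(t)=e^{tA}v$ in case (b). In the second case $\frac{\mathrm d}{\mathrm dt}a(q,q)=\|q'\|^2+\|Aq\|^2$. In both cases the hypothesis thus states that
\[
\int_0^{T_1}\big(\|q'\|^2+\|Rq\|^2\big)\dd t+a(v,v)<0 .
\]
Scalar functions $x$ satisfy $\int_0^{T_1}(x'^2+r^2x^2)\dd t\ge r\tanh(rT_1)\,x(0)^2$. Expanding $q$ in eigenvectors of $R$, we obtain
\begin{equation}\label{eq:neg}
(R\tanh(T_1R)v,v)+a(v,v)<0 .
\end{equation}

\emph{Step 2: a continuity argument.} Let $c_r(t)=\cosh(rt)$ and $s_r(t)=\sinh(rt)/r$, with $s_0(t)=t$. For $\vartheta\in[0,1]$ and $r\ge0$ we define
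\[
f_\vartheta(r)=\frac{c_r(T)-\vartheta\,c_r(T-\delta)}{s_r(T)-\vartheta\,s_r(T-\delta)}=r+\frac{e^{-rT}-\vartheta\,e^{-r(T-\delta)}}{s_r(T)-\vartheta\,s_r(T-\delta)} .
\]
The denominator is at least $s_r(\delta)$. Hence $f_\vartheta(r)-r$ is jointly continuous and tends to zero as $r\to\infty$, uniformly in $\vartheta$. The operator $f_\vartheta(R)-R$ is therefore bounded and depends continuously on $\vartheta$ in norm. It follows that the quadratic form
\[
Q_\vartheta(w)=\|f_\vartheta(R)^{1/2}w\|^2+a(w,w),\qquad w\in Y,
\]
is closed, and that its lowest eigenvalue is continuous in $\vartheta$.

Since $f_0(r)>r$, this eigenvalue is positive for $\vartheta=0$. Since $f_1(r)=r\tanh(r(T-\delta/2))\le r\tanh(rT_1)$, it is negative for $\vartheta=1$ by \eqref{eq:neg}. So there are $\vartheta\in(0,1)$ and $w\in Y\setminus\{0\}$ with $f_\vartheta(R)w+Aw=0$ in $Y'$.

\emph{Step 3: the growing solution.} Let
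\[
p(t)=s_R(T-t)\big(s_R(T)-\vartheta\,s_R(T-\delta)\big)^{-1}w,
\]
and define $y$ and $u$ by \eqref{eq:second}. Then $p\in C([0,T];Y)\cap C^1([0,T];Y')$ and $p(T)=0$. For $t>0$, the function $p$ is smooth with values in $D(R^2)$ and solves $p''=R^2p$. By construction,
\[
p(0)-\vartheta\,p(\delta)=w,\qquad y(0)-\vartheta\,y(\delta)=f_\vartheta(R)w+Aw=0 .
\]
In particular $y_0:=y(0)=\vartheta\,y(\delta)$ belongs to $H$. Testing the identity after \eqref{eq:second} with the eigenfunctions of $A$ shows that $y$ is the solution of \eqref{eq:state} with control $u\in C([0,T];U)$. Thus $(y,u,p)$ is the optimal triple for $y_0$. If $y_0$ were zero, this triple would vanish, which contradicts $w\ne0$. The optimal state depends linearly on the initial value, so the closed loop satisfies $y(t_n)=\vartheta^{-n}y_0$.
\end{proof}

\end{document}
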